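# Computer code validation via mixture estimation: the exact limit of the mixture weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computer code can be validated by mixing a pure-code model with a model corrected by a Gaussian process discrepancy, and examining the posterior of the weight $\alpha$ of the pure code. We determine what this posterior converges to, for a wide class of Gaussian priors, in any input dimension, and for discrepancies of any bounded size. The weight is consistent under both hypotheses, but its detection threshold is the square root of that of the Bayes factor. With the exponential correlation in one dimension, the two thresholds are $n^{-1/8}$ and $n^{-1/4}$. Between them the Bayes factor rejects the code overwhelmingly while $\alpha$ tends to one. At the threshold, $\alpha$ concentrates at the root of an explicit cubic. We also prove that the same posterior, read on the scale $\sqrt n(1-\alpha)$, gives an exactly calibrated test that detects a discrepancy of fixed shape at the optimal rate $n^{-1/2}$.

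## 1 Introduction

A computer code can stand in for a physical experiment only after it has been confronted with field data. In the framework of Kennedy and O'Hagan (2001), the data calibrate the parameters of the code, and a Gaussian process discrepancy absorbs what the code cannot reproduce. Damblin et al. (2016) treated validation as a choice between the pure code and the corrected code, made with a Bayes factor.

Kamary et al. (2014) proposed to compare two models by estimating their weights in a mixture. Kamary et al. (2019) brought this idea to code validation: the code is accepted when the posterior of its weight $\alpha$ is close to one. Soleimani et al. (2026) developed the method further. In both papers the evidence on the behaviour of $\alpha$ is numerical. The theorems of Kamary et al. (2014), which build on Rousseau and Mengersen (2011), assume finite-dimensional components and do not apply to a Gaussian process. So it has remained open whether the procedure is consistent, how it compares with the Bayes factor, and what an intermediate value of $\alpha$ means.

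This paper answers the three questions. Let $\rho$ be the size of the true discrepancy in units of the noise. Let $L_n=\log\det(I+K)$, where $K$ is the prior covariance matrix of the scaled discrepancy. The sizes at which three decision rules begin to reject the code are as follows.

| Reject the code when | General prior | Exponential correlation, one input |
|---|---|---|
| $\alpha$ is near 0 rather than near 1 | $(L_n/n)^{1/4}$ | $n^{-1/8}$ |
| the Bayes factor exceeds 1 | $(L_n/n)^{1/2}$ | $n^{-1/4}$ |
| $1-\alpha$ exceeds its null quantile | $n^{-1/2}$ | $n^{-1/2}$ |

For the priors of Kamary et al. (2019) and Soleimani et al. (2026), with one input, $\alpha$ concentrates at the root of
$$(1-\alpha)^3=\sqrt{2n}\,V_*\rho^4\,\alpha ,$$
where $V_*$ measures how much the *squared* discrepancy varies over the inputs.

Parts of this picture have earlier analogues. The fourth power of the separation governs the estimation of weights in weakly separated finite mixtures (Chen, 1995; Gadat et al., 2020; Do et al., 2023). The preference of a marginal likelihood for a small Gaussian prior scale was analysed by Szabó et al. (2013). Reading $1-\alpha$ on the scale $n^{-1/2}$, and calibrating it by simulation, are ideas of Kamary et al. (2014) for parametric models. Frequentist validation tests are studied by Li et al. (2026). What is new here is the leading term, with its constant, of the log marginal likelihood of a mixture with an infinite-dimensional component. It shows that the posterior of $\alpha$ concentrates on the wrong answer throughout a polynomially wide range of discrepancies.

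Section 2 sets up the models. Section 3 states the results and Section 4 works out an example. Proofs are in the appendices.

## 2 The competing models and the true process

The inputs $x_1,\dots,x_n\in[0,1]^p$ may depend on $n$. Their empirical measure converges weakly to a measure $\mu$ with full support. The code is $g(x)\theta$, where $\theta\in\mathbb R^d$ and $g_1,\dots,g_d$ are continuous and linearly independent. We identify a function with its vector of values on the design, and write $\beta=1-\alpha$ throughout. The mixture model for $Y=(y_1,\dots,y_n)$ is
$$\mathfrak M_\alpha:\quad y_i=g(x_i)\theta+\lambda\{\zeta_iW(x_i)+\xi_i\},\qquad \zeta_i\sim\text{Bernoulli}(\beta),\quad \xi_i\sim\mathcal N(0,1),$$
with independent $\zeta_i$ and $\xi_i$. The discrepancy is $\delta=\lambda W$. The pure code $\mathfrak M_0$ has all $\zeta_i=0$, and the corrected code $\mathfrak M_1$ has all $\zeta_i=1$.

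The data are generated by
$$y_i=g(x_i)\theta^*+\lambda^*\{\rho_nh(x_i)+\varepsilon_i\},\qquad \varepsilon_i\overset{iid}\sim\mathcal N(0,1).$$
Here $h$ is continuous and not in $\mathrm{span}(1,g_1,\dots,g_d)$, and $\rho_n\ge0$ is any bounded sequence. The case $\rho_n=0$ is a valid code. We say that the posterior *concentrates on* $B_n$ if $\Pi(B_n\mid Y)\to1$ in probability.

## 3 Asymptotic analysis of the mixture model

### 3.1 Prior assumptions

We take $\alpha\sim\mathcal B(a_0,a_0)$, the improper prior $\pi(\theta,\lambda)=\lambda^{-c_0}$ with $c_0\ge1$, and $W\sim\mathcal{GP}(0,\mathcal K_\psi)$. The hyperparameter $\psi$ lies in a compact Euclidean set, possibly a single point. Its prior gives mass at least $cs^C$ to every ball of radius $s\le1$ centred in that set. For a positive semidefinite matrix $A$, put
$$S(A)=A(I+A)^{-1},\qquad \Omega(A)=\tfrac12\log\det(I+A)-\tfrac12\operatorname{tr}S(A).$$
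Thus $\Omega(A)$ is the Kullback–Leibler divergence $KL\{\mathcal N(0,I)\,\|\,\mathcal N(0,I+A)\}$. We assume the following.

- **A1.** $\mathcal K_\psi(x,x')$ is Lipschitz in $\psi$, uniformly in $x,x'$. Moreover $c\mathcal K\preceq\mathcal K_\psi\preceq C\mathcal K$, where $\mathcal K$ is the covariance of a Gaussian process with continuous paths whose reproducing kernel Hilbert space $\mathbb H$ is dense in $C([0,1]^p)$.
- **A2.** Let $K$ and $K_\psi$ be the Gram matrices on the design, and $L_n=\log\det(I+K)$. Then $\operatorname{tr}S(K)^2\ge cL_n$.
- **A3.** $f^T(I+K)^{-1}f=O(L_n)$ for $f=h,g_1,\dots,g_d$.

A1 and A2 hold on regular grids for Matérn kernels of any smoothness $\nu$, with variance and correlation length in compact subsets of $(0,\infty)$. In that case $L_n\asymp n^{p/(2\nu+p)}$. The bound in A3 holds for every $f\in\mathbb H$, and also for almost every path of the prior process. These facts are checked in Appendix A.1.

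### 3.2 Limit of the mixture weight

For $t\in\mathbb R^d$ let $V(t)=\operatorname{Var}_\mu\{(h-gt)^2\}$. Its minimum $V_*$ is attained and positive, by (4) below. Define
$$F_n(\alpha,t,\psi)=\Omega(\beta^2K_\psi)+\frac{n\rho_n^4}{4}\Big(\frac\alpha\beta\Big)^2V(t).$$

**Theorem 1.** *Assume A1–A3 and let $\epsilon>0$.*

1. *If $n\rho_n^4/L_n\to0$, the posterior concentrates on $\{\alpha>1-\epsilon\}$.*
2. *If $n\rho_n^4\asymp L_n$, put $t=(\theta-\theta^*)/(\lambda^*\rho_n)$. The posterior concentrates on $\{F_n(\alpha,t,\psi)\le\min F_n+\epsilon L_n\}$. In particular, $\alpha$ stays away from 0 and 1, and $t$ approaches the minimisers of $V$. If $\psi$ is fixed, $\alpha$ concentrates at the unique root in $(0,1)$ of*
$$n\rho_n^4V_*\,\alpha=2\beta^2\operatorname{tr}S(\beta^2K_\psi)^2. \tag{1}$$
3. *If $n\rho_n^4/L_n\to\infty$, the posterior concentrates on $\{\alpha<\epsilon\}$.*

**Proof:** See Appendix A. □

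Since $L_n=o(n)$, parts 1 and 3 include consistency under a valid code and under a fixed discrepancy.

The two terms of $F_n$ have a simple origin. The mixture has mean $g\theta+\beta\delta$, so it can fit the true mean with any $\beta$ by inflating $\delta$. A smaller $\beta$ shrinks the prior on this mean and lowers the complexity penalty $\Omega$. The only opposing force is the extra variance $\alpha\beta\delta^2$, which the data do not show. Its constant part is absorbed by $\lambda^2$, and its variation over the inputs gives the second term.

Let $B_{10}$ be the Bayes factor of $\mathfrak M_1$ against $\mathfrak M_0$, with the same prior on the shared parameters $(\theta,\lambda)$.

**Corollary 1.** *Assume A1–A3.*

1. *If $n\rho_n^2/L_n\to0$, then $B_{10}\to0$ in probability. If $n\rho_n^2/L_n\to\infty$, then $\log B_{10}\ge cn\rho_n^2$ with probability tending to one. Hence, whenever*
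$$(L_n/n)^{1/2}\ll\rho_n\ll(L_n/n)^{1/4},$$
*$B_{10}$ grows faster than any power of $n$ while $\alpha$ concentrates at 1.*
2. *For any deterministic index sets $J_n$ with $|J_n|/L_n\to\infty$,*
$$\frac1{|J_n|}\sum_{i\in J_n}\Pi(\zeta_i=1\mid Y)-\mathbb E(\beta\mid Y)\to0\quad\text{in probability.}$$

**Proof:** See Appendix A.5. □

By part 2, the pointwise bias probabilities have the same average on every region, whether or not the code is exact there. Soleimani et al. (2026) observed this numerically, and introduced a thresholded allocation to counter it.

### 3.3 A calibrated decision rule

The loss of power comes from comparing $\alpha$ with a fixed threshold. The posterior itself retains the information.

**Theorem 2.** *Assume A1–A3.*

1. *If $\rho_n=0$, the posterior concentrates on $\{\sqrt n\beta\le M_n\}$ for every $M_n\to\infty$.*
2. *If $\sqrt n\rho_n\to\infty$, it concentrates on $\{\sqrt n\beta>M\}$ for every fixed $M$.*

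**Proof:** See Appendix B. □

The posterior of $\alpha$ is unchanged when the data are rescaled or shifted by a code output. The null distribution of the posterior median of $\beta$ is therefore free of $(\theta^*,\lambda^*)$ and can be simulated. Rejecting when the median exceeds its null quantile controls the level for every $n$. By Theorem 2, the power tends to one as soon as $\sqrt n\rho_n\to\infty$. No test achieves this for bounded $\sqrt n\rho_n$, because those alternatives are contiguous to the null.

### 3.4 Exponential correlation

Let $p=1$, $x_i=i/n$ and $\mathcal K_\psi(x,x')=k^{-1}e^{-|x-x'|/\gamma}$, with $\psi=(k,\gamma)$ and $\mathcal K=\mathcal K_{(1,1)}$. We consider two priors.

- **(T)** $\psi$ is uniform on $[\underline k,1]\times[\underline\gamma,1]$ with $\underline k,\underline\gamma>0$, as in Soleimani et al. (2026).
- **(U)** $c_0=1$, $k$ has a Beta prior on $(0,1)$, and independently $\gamma\sim\mathcal B(b_1,b_2)$ with $a_0<2b_1$. This includes the choices $a_0\in\{1/2,1\}$ and $b_1=1$ of Kamary et al. (2019).

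Prior (U) violates A1, since it allows the discrepancy to degenerate into white noise.

**Theorem 3.** *Assume A3 and either (T) or (U). Let $\alpha_n\in[0,1]$ be the root of*
$$(1-\alpha)^3=\sqrt{2n}\,V_*\rho_n^4\,\alpha. \tag{2}$$
*For every bounded sequence $\rho_n\ge0$ and every $\epsilon>0$, the posterior concentrates on $\{|\alpha-\alpha_n|<\epsilon\}$. The conclusions of Theorem 2 also hold.*

**Proof:** See Appendix C. □

## 4 Illustration

**Example 4.1.** Take a linear code that omits a quadratic term: $g(x)=(1,x)$ and $h(x)=\sqrt5(6x^2-6x+1)$. Then $h$ is orthogonal to the code, and
$$\textstyle\int h^2=1,\qquad\int h^3=2\sqrt5/7,\qquad\int h^4=15/7.$$
Write $gt=a+bz$ with $z=2x-1$. In $(h-a-bz)^2$, the odd term $-2bz(h-a)$ is orthogonal to the rest, and $z^2$ is an affine function of $h$. So $V$ is minimised at $b=0$ and $a=\sqrt5/7$, and
$$V_*=\tfrac{15}7-1-\tfrac{20}{49}=\tfrac{36}{49}.$$

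By (2), $\alpha_n$ falls to $1/2$ only when $n=1/(32V_*^2\rho^8)\approx0.058\rho^{-8}$. For a discrepancy of one tenth of the noise, this is about 5.8 million observations. At $n=10^6$ the omitted term is 100 standard errors away from zero, yet (2) gives $\alpha_n\approx0.60$. These are values of the limit formula, not simulations.

At the threshold, the intercept concentrates at $\theta_1^*+\lambda^*\rho_n\sqrt5/7$, up to $o(\rho_n)$. Least squares calibration (Tuo and Wu, 2015) targets $\theta_1^*$. In this regime the mixture does separate $\theta$ from $\delta$, and it does so by making the squared discrepancy as nearly constant as possible.

## Conclusion

Validation by mixture estimation is consistent. However, the weight is not the proportion of inputs at which the code is correct. It balances the complexity of the Gaussian prior against the variation of the squared discrepancy, and a weight near one is compatible with decisive evidence against the code. It should be compared with its null distribution, which requires no change to the model or the sampler.

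The results assume a linear code and Gaussian noise. They do not cover the squared exponential kernel or the thresholded allocation of Soleimani et al. (2026).

## References

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.

Damblin, G., Keller, M., Barbillon, P., Pasanisi, A. and Parent, É. (2016). Bayesian model selection for the validation of computer codes. *Qual. Reliab. Eng. Int.* 32.

Do, D., Nguyen, H., Nguyen, K. and Ho, N. (2023). Minimax optimal rate for parameter estimation in multivariate deviated models. arXiv:2301.11808.

Gadat, S., Kahn, J., Marteau, C. and Maugis-Rabusseau, C. (2020). Parameter recovery in two-component contamination mixtures: the $L^2$ strategy. *Ann. Inst. H. Poincaré Probab. Statist.* 56.

Haussler, D. and Opper, M. (1997). Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25.

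Kamary, K., Keller, M., Barbillon, P., Gœury, C. and Parent, É. (2019). Computer code validation via mixture model estimation. arXiv:1903.03387.

Kamary, K., Mengersen, K., Robert, C. P. and Rousseau, J. (2014). Testing hypotheses via a mixture estimation model. arXiv:1412.2044.

Kennedy, M. C. and O'Hagan, A. (2001). Bayesian calibration of computer models. *J. R. Stat. Soc. B* 63.

Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116.

Li, C., Zhang, X. and Tuo, R. (2026). Statistical validation of computer models: global and subdomain hypothesis testing. arXiv:2604.17144.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B* 73.

Soleimani, N., Barbillon, P., Kamary, K. and Keller, M. (2026). Computer code validation via mixture model estimation. arXiv:2609.27619.

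Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electron. J. Stat.* 7.

Tuo, R. and Wu, C. F. J. (2015). Efficient calibration for imperfect computer models. *Ann. Statist.* 43.

van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36.

## A Proof of Theorem 1

### A.1 Notation and elementary facts

The positive constants $c,C$ may change from line to line, and inequalities are for large $n$. We write $L=L_n$ and $\rho=\rho_n$. Let $G$ be the design matrix of $g$, and $P^\perp$ the projection orthogonal to its columns. The symbols $\|\cdot\|_n$ and $\operatorname{Var}_n$ refer to the empirical measure of the design.

By equivariance we may take $\theta^*=0$ and $\lambda^*=1$. Then $r=Y-\rho h$ has law $P_0=\mathcal N(0,I)$. For $\eta=(\alpha,\theta,\lambda,\psi)$ put
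$$u=g\theta-\rho h,\qquad w=u+\lambda W,\qquad v=\lambda^2-1 .$$
Given $(\eta,W)$, the model makes the $r_i$ independent with laws $\alpha\mathcal N(u_i,\lambda^2)+\beta\mathcal N(w_i,\lambda^2)$. Let $H_i^2$ be one minus the Hellinger affinity between this law and $\mathcal N(0,1)$, and let $\mathcal H(W)=\sum_iH_i^2$.

Let $f_W$ be the joint density of $r$ with respect to $P_0$. Integrating out $W$ gives a law $Q_\eta$ with density $q_\eta$. The same integral over a set $B$ of paths is written $q^B_\eta$. The posterior of $\eta$ is $q_\eta\,\pi(d\eta)/Z_n$, where $Z_n=\int q_\eta\,d\pi$.

*Size of $L$.* We have $\log n\ll L\ll n$. On an $m$-dimensional subspace of $\mathbb H$ we have $\sum_if(x_i)^2\ge c_mn\|f\|^2_{\mathbb H}$. So $K$ has $m$ eigenvalues of order $n$, for every $m$, which gives the first relation. Conditioning the process on a fine finite net splits $\mathcal K$ into a kernel of finite rank and a kernel with diagonal at most $\epsilon$. Hence every principal submatrix satisfies
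$$\log\det(I+K_J)\le C_\epsilon\log(2+|J|)+\epsilon|J| .$$
This gives the second relation. It also shows that $\log\det(I+K_J)=o(L)$ uniformly over $|J|\le CL$.

By A1 and A2, $\log\det(I+K_\psi)\le CL$, and for $0<\beta\le2$,
$$\frac{d\,\Omega(\beta^2K_\psi)}{d\log\beta}=\operatorname{tr}S(\beta^2K_\psi)^2\in[c\beta^4L,\,CL]. \tag{3}$$

*The function $u$.* We have
$$\|u\|_n\asymp\|u\|_\infty\asymp\rho+|\theta|,\qquad \operatorname{Var}_n(u^2)\ge c\rho^2(\rho+|\theta|)^2. \tag{4}$$
The first part is equivalence of norms in finite dimension. It implies that a fixed fraction of the indices satisfy $|u_i|\ge c\|u\|_\infty$.

For the second part, write $u=a+bf$, where $f\in\mathrm{span}(1,g,h)$ has $\mu$-mean zero and unit norm. Then $b\ge c\rho$, and $u^2=a^2+b(bf^2+2af)$. Since $f$ takes infinitely many values, no nontrivial combination of $f^2$ and $f$ is constant. Compactness gives $\operatorname{Var}_n(u^2)\ge cb^2(a^2+b^2)$. The same argument under $\mu$ gives $V(t)\ge c(1+|t|)^2$.

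*The examples of Section 3.1.* For Matérn kernels, A1 follows by comparing spectral densities, and $\mathbb H$ is the Sobolev space of order $m=\nu+p/2$. Cut the cube into $j\le cn$ equal cells.

- Disjoint bumps span a $j$-dimensional space on which $\sum_if(x_i)^2\ge cnj^{-2m/p}\|f\|_{\mathbb H}^2$.
- The functions orthogonal on each cell to the polynomials of degree less than $m$ form a space of codimension $Cj$. On it, the scaled Sobolev and Bramble–Hilbert inequalities give the reverse bound.

So the eigenvalues of $K$ satisfy $\kappa_j\le Cnj^{-2m/p}$, with a matching lower bound for $j\le cn$. This gives A2 and the order of $L$.

For $f\in\mathbb H$, the quadratic form in A3 is at most $\|f\|_{\mathbb H}^2$. For a prior path, it is a Gaussian quadratic form with bounded weights whose sum is $O(L)$. It exceeds $CL$ with probability at most $e^{-L}$, and the Borel–Cantelli lemma applies.

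### A.2 Three lemmas

We say that a sequence $\eta_n$ *costs at least* $c_n$ if, for every $\epsilon>0$,
$$P_0(\log q_{\eta_n}>-c_n+\epsilon L)$$
decays faster than any power of $n$. This property can be checked by passing to subsequences. A sequence is *prohibitive* if it costs at least $ML$ for every $M$.

**Lemma 1.** *Let $\mathcal D=\{\eta:|\theta|\le n^5,\ n^{-1}\le\lambda\le n\}$.*

*(a) The posterior concentrates on $\mathcal D$.*

*(b) For any sequence $\eta_n\in\mathcal D$, $Z_n\ge n^{-C}q_{\eta_n}$ with probability tending to one.*

*(c) Let $B_n\subset\mathcal D$, and suppose that every sequence within distance $n^{-2}$ of $B_n$ costs at least $c_n$. Then, for every $\epsilon>0$, $\int_{B_n}q_\eta\,d\pi\le e^{-c_n+\epsilon L}$ with probability tending to one.*

**Proof:** We work on the event $\{\|Y\|^2\le Cn,\ \|P^\perp Y\|^2\ge n/2\}$, whose probability tends to one. Given $(\zeta,\psi)$, the model is $\mathcal N(G\theta,\lambda^2\Sigma)$ with $I\preceq\Sigma\preceq CnI$. Its generalised residual sum of squares $R$ lies in $[c,Cn]$. Under the conditional posterior,
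$$R/\lambda^2\sim\chi^2_{n-d+c_0-1},\qquad (Y-G\theta)^T\Sigma^{-1}(Y-G\theta)=R+\lambda^2\chi_d^2 .$$
This proves (a), uniformly in $(\zeta,\psi)$.

On $\mathcal D$, the logarithm of this Gaussian density is Lipschitz in $(\theta,\lambda,\psi)$ with constant $n^C$. Moving $\alpha$ by at most $n^{-3}$ towards $1/2$ multiplies the probability of any $\zeta$ by at least $1/2$. Thus $q_{\eta'}\ge q_\eta/4$ on a set of $\eta'$ of prior mass at least $n^{-C}$, which proves (b).

For the same reason there is a deterministic net of $n^C$ points in which every $\eta\in\mathcal D$ has a neighbour $\eta'$, within distance $n^{-2}$, with $q_\eta\le4q_{\eta'}$. Since $\pi(\mathcal D)\le n^C$, a union bound proves (c). □

Any density $q$ with respect to $P_0$ satisfies $E_0(\log q)_+\le1$, so $E_0|\log q|\le2-E_0\log q$. At $(\alpha,\theta,\lambda)=(0,0,1)$ we have $Q_\eta=\mathcal N(-\rho h,I+K_\psi)$, and $-E_0\log q_\eta=O(L)$ by A3. Therefore
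$$\log Z_n\ge-O_P(L). \tag{5}$$
In particular, sets near which every sequence is prohibitive have vanishing posterior mass.

The next lemma uses mutual information in place of a covering number, in the spirit of Haussler and Opper (1997).

**Lemma 2.** *For every $\eta$ and every set $B$ of paths, with probability at least $1-2e^{-L}$,*
$$\log q_\eta^B\le\log\det(I+K_\psi)+2L-\tfrac12\inf_B\mathcal H .$$
*In particular, $\eta_n$ is prohibitive if $\inf_W\mathcal H/L\to\infty$.*

**Proof:** By the Cauchy–Schwarz inequality,
$$E_0\big(q_\eta^Bq_\eta^{-1/4}\big)\le\Big(\int_BE_0f_W^{1/2}\,d\Pi(W)\Big)^{1/2}\Big(\int E_0\big(f_W^{3/2}q_\eta^{-1/2}\big)\,d\Pi(W)\Big)^{1/2}.$$
The first integral is at most $\exp(-\inf_B\mathcal H)$. The second is the Hellinger integral of order $3/2$ between the joint law of $(W,r)$ and the product of its marginals.

Now $r$ can be generated from $U=W+\xi$ alone, as $r_i=u_i+\lambda\{\zeta_iU_i+(1-\zeta_i)\xi_i'\}$ with fresh noise $\xi'$. By data processing, the second integral is at most its value for the Gaussian pair $(W,U)$. In terms of the eigenvalues $\kappa_j$ of $K_\psi$, this value is
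$$\prod_j(1+\kappa_j)^{1/4}\Big(1-\frac{\kappa_j}{4(1+\kappa_j)}\Big)^{-1/2}\le\det(I+K_\psi).$$
Apply Markov's inequality to $q^B_\eta q_\eta^{-1/4}$ and to $q_\eta$. □

**Lemma 3.** *(a) If a sequence of laws $\alpha\mathcal N(a,\lambda^2)+\beta\mathcal N(b,\lambda^2)$ converges weakly to $\mathcal N(0,1)$, then $\lambda\to1$ and $\alpha(|a|\wedge1)+\beta(|b|\wedge1)\to0$.*

*(b) If $\alpha\ge\alpha_0>0$, then*
$$\inf_W\mathcal H\ge c(\alpha_0)\,n\rho^2\min\{1,(\rho+|\theta|)^2/\beta^2\}.$$

**Proof:** (a) By tightness, $\lambda$ and the mixing law converge along subsequences. The limiting mixing law has at most two atoms and has characteristic function $e^{-(1-\lambda^2)s^2/2}$. So it is the point mass at 0, and the limit of $\lambda$ is 1.

(b) By (a) and (4), $\mathcal H\ge cn$ unless $\|u\|_\infty\le1$ and $1/2\le\lambda\le2$. In that case put $A_i=|e^{v/2}-\alpha e^{\mathrm iu_i}|$. Comparing characteristic functions at 1 gives $|A_i-\beta|\le CH_i$, whatever the value of $w_i$. Also $|A_i-A_j|\le2\|u\|_\infty$.

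If $\max_iA_i\ge\beta+4\|u\|_\infty$, then $H_i\ge c\rho$ for every $i$ and we are done. Otherwise $|A_i^2-\beta^2|\le C(\beta+\|u\|_\infty)H_i$. Since $A_i^2=\text{const}-2\alpha e^{v/2}\cos u_i$,
$$\operatorname{Var}_n(u^2)\le C\operatorname{Var}_n(A^2)\le C(\beta+\|u\|_\infty)^2\,\mathcal H/n .$$
Conclude with (4). □

### A.3 Upper bound on the marginal likelihood

**Proposition 1.** *If $\liminf\beta_n>0$, then $\eta_n$ costs at least $\Omega(\beta^2K_\psi)$. If in addition $n\rho^4=O(L)$ and $\theta=\rho t$ with $t$ bounded, then $\eta_n$ costs at least $F_n(\alpha,t,\psi)$.*

**Proof:** Both claimed costs are $O(L)$. Fix $\epsilon\in(0,1)$ and a large $M$. By Lemma 2 it suffices to bound $q^B_\eta$ for $B=\{\mathcal H\le ML\}$, and we may assume that $B$ is nonempty. Since $L=o(n)$, Lemma 3(a) and (4) then give
$$v\to0,\qquad\alpha(\|u\|_\infty\wedge1)\to0. \tag{6}$$

*Step 1: removing the indices where $w$ is not small.* Let $\varkappa(s)=-\log\Pi(\|W\|_\infty\le s)$. By A1 and Anderson's inequality, $\varkappa(s)$ is bounded uniformly in $\psi$ for each $s>0$. Let $\mathbb H_1$ be the unit ball of the Hilbert space of $\mathcal K_\psi$. As in van der Vaart and van Zanten (2008), we use the inequalities of Borell (1975) and Kuelbs and Li (1993):
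$$\Pi\{\operatorname{dist}_\infty(W,R\mathbb H_1)\le s\}\ge\Phi\{\Phi^{-1}(e^{-\varkappa(s)})+R\},\qquad \log N(2s,R\mathbb H_1)\le\tfrac12R^2+\varkappa(s).$$
Here $N$ is the covering number in the supremum norm. Applying the second inequality to $(as,aR)$, with $a$ arbitrarily small, shows that $\log N(2s,R\mathbb H_1)=o(R^2)$ for fixed $s$.

Take $R=2\sqrt{ML}$. Outside a set of prior mass $e^{-ML}$, the paths are covered by $e^{o(L)}$ balls of radius $3s$. The exceptional set is negligible by Markov's inequality.

In each ball that meets $B$, pick a path of $B$, and let $J$ be the set of indices at which it has $|w_i|\le s$. Lemma 3(a) gives $H_i^2\ge c(s)$ off $J$, so $|J^c|\le ML/c(s)$. Every path in the ball has $|w_i|\le Cs$ on $J$.

Now let $s\to0$ slowly. We obtain $s_n\to0$ and $e^{o(L)}$ sets $J$, with
$$|J^c|=o(n),\qquad\log\det(I+K_{J^c})=o(L)$$
uniformly, such that the sets $B_J=\{W\in B:\max_{i\in J}|w_i|\le s_n\}$ cover the rest of $B$. It suffices to bound each $q^{B_J}_\eta$ outside an event of probability $e^{-cL}$. The estimates below are uniform in $J$, in $i\in J$ and in $W\in B_J$.

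*Step 2: resampling the tails.* Fix $T\ge2$. Keep only the $r_i$ with $i\in J$. Replace each one with $|r_i|>T$ by a fresh standard normal variable conditioned to exceed $T$ in absolute value. This operation preserves the standard normal law.

Let $\ell_b$ be the density, relative to $\mathcal N(0,1)$, of the image of $\mathcal N(b,1+v)$. As an element of $L_\infty$, it is bounded over $b\in\mathbb R$ and $|v|\le1/2$, and it is smooth in $(b,v)$. At the origin,
$$\partial_b\ell=h_1:=r\mathbf 1_{\{|r|\le T\}},\qquad\partial_b^2\ell=2\partial_v\ell=h_2,$$
where $h_2$ is $r^2-1$ with its values on $\{|r|>T\}$ replaced by their average. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $\mathcal N(0,1)$. Then $\|h_1\|_2^2\ge1/2$, and $\|h_2\|_2^2\to2$ as $T\to\infty$.

The map $b\mapsto\langle\ell_b,h_1\rangle$ is odd, and its derivative tends to $\|h_1\|_2^2$ as $(b,v)\to0$. By (6), there is a deterministic $\bar w_i=o(1)$ such that
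$$\chi_i=\alpha\ell_{u_i}+\beta\ell_{\bar w_i}-1$$
is orthogonal to $h_1$. It is also orthogonal to 1, and to $r$ because it is constant on $\{|r|>T\}$. Moreover $\|\chi_i\|_\infty=o(1)$.

Put $e_i=\beta(w_i-\bar w_i)$. The density of the resampled observation is
$$f_i=\alpha\ell_{u_i}+\beta\ell_{w_i}=1+\chi_i+e_ih_1+o(|e_i|)\quad\text{in }L_\infty .$$
Resampling decreases the Hellinger distance, so $H_i^2\ge(\frac18+o(1))\|f_i-1\|_2^2$. Hence
$$\sum_{i\in J}(\|\chi_i\|_2^2+e_i^2)\le20ML. \tag{7}$$

*Step 3: factorising the likelihood.* Put $\tilde f_i=(1+\chi_i)\exp(e_ir-e_i^2/2)$ and $D_i=f_i/\tilde f_i-1$. Then
$$|D_i|\le|e_i|\{2|r|\mathbf 1_{\{|r|>T\}}+o(1)\}e^{|r|}.$$
Since $\chi_i$ is orthogonal to 1 and $r$, we also have $E_0\tilde f_i=1+o(e_i^2)$. For an integer $j\ge1$, use
$$(1+D)^{j+1}\le1+(j+1)D+C_jD^2(1+|D|)^{j-1}.$$
This gives
$$E_0\{f_i(f_i/\tilde f_i)^j\}\le1+\{\omega_j(T)+o(1)\}e_i^2,$$
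where $\omega_j(T)\to0$ as $T\to\infty$.

Choose $j\ge(M+1)/\epsilon$, and then $T$ with $20M\omega_j(T)<1$. By (7) and Markov's inequality, the event $\{\prod f_i>e^{\epsilon L}\prod\tilde f_i\}$ has probability at most $e^{-ML}$ under the density $\prod f_i$.

Let $Q^{B_J}$ be the measure with density $q_\eta^{B_J}$. Integrating $\prod\tilde f_i$ over all paths $W$, we find that every event $A$ in the resampled data satisfies
$$Q^{B_J}(A)\le e^{\epsilon L}E_0(\mathbf 1_AX_1X_2)+e^{-ML}. \tag{8}$$
Here $X_1=\prod_{i\in J}\{1+\chi_i(r_i)\}$. The factor $X_2$ is the likelihood ratio of a Gaussian law with covariance $I+K'$, where $K'=\lambda^2\beta^2K_{\psi,J}$.

*Step 4: evaluating the two factors.* For $0<s\le1/2$, a Taylor expansion and (7) give
$$\log E_0X_1^s\le-\tfrac s2\sum_{i\in J}\|\chi_i\|_2^2+Cs^2L+o(L).$$
The moment $E_0X_2^s$ is largest when the Gaussian law is centred, so
$$\log E_0X_2^s\le-\tfrac s2\log\det(I+K')-\tfrac12\log\det\{I-sS(K')\}\le-s\,\Omega(K')+Cs^2L .$$
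Put $F'=\frac12\sum_J\|\chi_i\|_2^2+\Omega(K')$ and $A=\{\log X_1X_2\le-F'+2\epsilon L\}$. Markov's inequality for each factor, with $s$ small, gives $P_0(A^c)\le e^{-cL}$.

For every $z>0$ we have $P_0(q_\eta^{B_J}>z)\le P_0(A^c)+Q^{B_J}(A)/z$. By (8), outside an event of probability $e^{-cL}$,
$$q^{B_J}_\eta\le e^{-F'+4\epsilon L}+e^{-(M-1)L}.$$

By Fischer's determinant inequality and Step 1, restricting to $J$ lowers the log determinant by only $o(L)$. By interlacing, it does not increase $\operatorname{tr}S$. With (3) and $\lambda\to1$, this gives $\Omega(K')\ge\Omega(\beta^2K_\psi)-o(L)$, which proves the first claim.

*Step 5: the variance term.* If $n\rho^4=o(L)$, the second claim reduces to the first. So let $n\rho^4\asymp L$. Then $\|u\|_\infty=O(\rho)\to0$ and $\bar w_i=-\alpha u_i/\beta+o(\rho)$. Since
$$\langle\ell_b,h_2\rangle=\tfrac12\|h_2\|_2^2(b^2+v)+o(b^2+|v|),$$
we get
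$$\langle\chi_i,h_2\rangle=\tfrac12\|h_2\|_2^2\Big(v+\frac\alpha\beta u_i^2\Big)+o(\rho^2+|v|).$$
By (7), this forces $v=O(\rho^2)$. By the Cauchy–Schwarz inequality and $|J^c|=o(n)$,
$$\frac12\sum_{i\in J}\|\chi_i\|_2^2\ge\frac{\|h_2\|_2^2}8\,n\Big(\frac\alpha\beta\Big)^2\operatorname{Var}_n(u^2)-o(L).$$
Finally, $\operatorname{Var}_n(u^2)=\rho^4\{V(t)+o(1)\}$, and $T$ can be taken arbitrarily large. □

### A.4 The matching lower bound

**Proposition 2.** *Let $n\rho^4=O(L)$ and $\liminf\beta_n>0$. Take $\theta=\rho t$ with $t$ bounded, and $v=-(\alpha/\beta)\|u\|_n^2$. Then*
$$\log q_{\eta_n}=-F_n(\alpha,t,\psi)+o_P(L).$$

**Proof:** We compare the mixture with the Gaussian model that has the same mean. Let $e=u+\beta\lambda W$, $\tilde K=\beta^2\lambda^2K_\psi$ and $S=S(\tilde K)$. In the model $r\mid e\sim\mathcal N(e,I)$, the marginal likelihood ratio $\tilde q$ satisfies
$$-E_0\log\tilde q=\Omega(\tilde K)+\tfrac12u^T(I+\tilde K)^{-1}u=\Omega(\beta^2K_\psi)+o(L),$$
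by A3, (3) and $\rho\to0$.

Draw $r$ from $P_0$, and then draw $e$ from its posterior in this Gaussian model:
$$e=\bar e+Sr+S^{1/2}\xi,\qquad\bar e=(I+\tilde K)^{-1}u,\qquad\|\bar e\|^2=o(L).$$
Put $z_i=r_i-e_i$ and $\Delta_i=(e_i-u_i)/\beta$. Let $\varphi_\lambda$ be the $\mathcal N(0,\lambda^2)$ density, and define
$$\Lambda(z,\Delta)=\log\frac{\alpha\varphi_\lambda(z+\beta\Delta)+\beta\varphi_\lambda(z-\alpha\Delta)}{\varphi_1(z)} .$$
Jensen's inequality gives
$$E_0\log q_\eta\ge E_0\log\tilde q+\sum_iE\,\Lambda(z_i,\Delta_i). \tag{9}$$

We have $\operatorname{Cov}(r_i,e_i)=S_{ii}$ and $S_{ii}\le\operatorname{Var}e_i\le2S_{ii}$. Hence
$$z_i\mid e_i\sim\mathcal N(m_i,1-s_i),\qquad|m_i|\le|e_i|+|\bar e_i|,\quad0\le s_i\le S_{ii}.$$
Also $\max_iS_{ii}\to0$. Indeed, $S_{ii}$ is the Bayes risk for $e_i-u_i$ in the Gaussian model. It is at most the risk of averaging $r_j-u_j$ over a small ball around $x_i$.

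Let $\varpi=\Delta^2+|v|$ be small. Taylor's formula gives $e^\Lambda=1+D$, where
$$D=\tfrac12(v+\alpha\beta\Delta^2)(z^2-1)+O(\varpi^{3/2})e^{z^2/20},\qquad1+D\ge ce^{-z^2/100}.$$
Under $\mathcal N(0,1)$ we have exactly $ED=E(zD)=0$. Expanding the logarithm,
$$E\Lambda=-\tfrac14(v+\alpha\beta\Delta^2)^2+o(\varpi^2),\qquad E(z\Lambda)=O(\varpi^2).$$
The likelihood ratio of $\mathcal N(m,1-s)$ to $\mathcal N(0,1)$ is $1+mz+O(m^2+s)e^{z^2/8}$. So, as $(\varpi,m,s)\to0$,
$$E_{\mathcal N(m,1-s)}\Lambda=-\tfrac14(v+\alpha\beta\Delta^2)^2+o(\varpi^2+m^2+s).$$
For all values of the arguments, $|\Lambda|\le C(1+z^2+\Delta^2)$.

Replacing $\alpha\beta\Delta_i^2$ by $(\alpha/\beta)u_i^2$ changes the square above by at most $C(\rho^3|e_i|+e_i^4)$, and $\rho^3|e_i|\le\rho(\rho^4+e_i^2)$. Therefore, for each $\epsilon>0$ there is $a>0$ such that
$$E\{\Lambda(z_i,\Delta_i)\mid e_i\}\ge-\tfrac14\Big(v+\frac\alpha\beta u_i^2\Big)^2-\epsilon(\rho^4+e_i^2+\bar e_i^2+S_{ii})-C_\epsilon(e_i^2+\bar e_i^2)\mathbf 1_{\{|e_i|+|\bar e_i|>a\}} .$$
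Take expectations and sum over $i$.

- The first term gives $-\frac n4(\alpha/\beta)^2\operatorname{Var}_n(u^2)$, by the choice of $v$.
- The second gives $O(\epsilon L)$.
- The third has expectation $O(\bar e_i^2+S_{ii}^2)$, by a fourth moment bound on $e_i-\bar e_i$. Its sum is $o(L)$.

By (9), the variable $X=-\log q_\eta-F_n$ satisfies $E_0X\le o(L)$. Proposition 1 and $E_0(\log q_\eta)_+\le1$ give $E_0X_-=o(L)$. Hence $E_0|X|=o(L)$. □

### A.5 End of the proofs

**Theorem 1, part 3.** For $\alpha\ge\epsilon/2$, Lemma 3(b) gives $\inf\mathcal H\ge cn\rho^4\gg L$. Apply Lemmas 1 and 2 and (5).

**Part 1.** By Proposition 1, sequences near $\{\beta\ge\epsilon\}$ cost at least $c_n=\min_\psi\Omega(\epsilon^2K_\psi)$. Apply Proposition 2 with the minimising $\psi$, $\beta=\epsilon/2$ and $t=0$. By (3) and Lemma 1(b), $\log Z_n\ge-c_n+cL$ with probability tending to one. Lemma 1(c) concludes.

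**Part 2.** The minimisers of $F_n$ have $\beta$ bounded below, and $t$ can be taken to minimise $V$. So Proposition 2 gives $\log Z_n\ge-\min F_n-o_P(L)$.

Consider a sequence within distance $n^{-2}$ of $\{F_n>\min F_n+\epsilon L\}$, and pass to a subsequence. If $\beta\to0$ or $|t|\to\infty$, it is prohibitive by Lemmas 2 and 3(b). Otherwise Proposition 1 applies. Since $F_n$ then varies by $o(L)$ over distances $n^{-2}$, the sequence costs at least $\min F_n+\epsilon L$. Lemma 1(c) gives the concentration.

By (3), the derivative of $F_n$ in $\alpha$ is negative and of order $L$ near $\alpha=0$. So $\alpha$ stays away from 0, and $V(t)$ must approach $V_*$. For fixed $\psi$ and $V(t)=V_*$, the function $F_n/L$ is strongly convex in $\log\beta$, uniformly in $n$. This is because the derivative in (3) is increasing, and $(1/\beta-1)^2$ has second derivative at least 2 in $\log\beta$. The stationarity equation is (1). □

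**Corollary 1.** Consider the logarithms of the two marginal likelihoods relative to $P_0$. Lemma 1 and (5) remain true with $\alpha$ fixed at 0. Together with Proposition 1, they place the first logarithm, that of $\mathfrak M_1$, between $-O_P(L)$ and $-cL$. The closed form for the linear model shows that the second, that of $\mathfrak M_0$, equals
$$-\tfrac n2\log(1+\rho^2\|P^\perp h\|_n^2)+O_P(\sqrt n\rho+\log n).$$
This proves part 1.

By Hoeffding's inequality, the average of $\zeta_i$ over $J_n$ differs from $\beta$ by more than $\epsilon$ with prior probability at most $2e^{-2\epsilon^2|J_n|}$. Within $\mathcal D$, the contribution of this event to $Z_n$ has expectation at most $n^Ce^{-2\epsilon^2|J_n|}$. Comparison with (5) proves part 2. □

## B Proof of Theorem 2

By Theorem 1, part 3, we may assume that $\rho\to0$. Put $\tau=\sqrt n\rho$.

*The denominator.* For a large fixed $A$, consider the set where
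$$|\theta|\le n^{-1/2},\quad|\lambda-1|\le n^{-1/2},\quad0\le\beta-A\rho\le n^{-1/2},\quad\|W-h/A\|_\infty\le A^{-2}.$$
By A1 and the Cameron–Martin formula, its prior mass is at least $c_An^{-(d+1+a_0)/2}/(1+\tau)$.

On this set the likelihood ratio of $r_i$ is at least $ce^{-r_i^2/10}$, and it equals
$$1+(\alpha u_i+\beta w_i)r_i+O(|v|+u_i^2+\beta w_i^2)e^{r_i^2/10}.$$
Both coefficients are $O(\rho/A+n^{-1/2})$. Bounding the Kullback–Leibler divergence by the chi-square divergence gives $-E_0\log f_W\le C(1+\tau^2/A^2)$, with $C$ free of $A$. Since $A$ is arbitrary, the inequalities of Jensen and Markov give
$$\log\big(n^{(d+1+a_0)/2}Z_n\big)\ge-O_P(1)-o_P(\tau^2). \tag{10}$$

*Part 1.* Choose $f_1,\dots,f_m\in\mathbb H$ linearly independent modulo the code. For $y\in\mathbb R^n$, let $\hat\theta(y)$ be the least squares estimate, and put
$$\hat\lambda(y)=\|P^\perp y\|_n,\qquad U_j(y)=\frac{f_j^TP^\perp y}{\sqrt n\,\hat\lambda(y)} .$$
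The event
$$A_R=\{\sqrt n|\hat\theta|\le R,\ \sqrt n|\hat\lambda-1|\le R,\ |U|\le R\}$$
has $P_0$-probability close to one when $R$ is large.

Under the model, $Y=G\theta+\lambda z$ with $z_i=\xi_i+\zeta_iW(x_i)$, and $U(Y)=U(z)$. For fixed $z$,
$$\int\mathbf 1_{A_R}(G\theta+\lambda z)\,\lambda^{-c_0}d\theta\,d\lambda\le C(R/\sqrt n)^{d+1}\hat\lambda(z)^{c_0-1}\mathbf 1_{\{|U(z)|\le R\}}. \tag{11}$$

Let $f$ be a combination of the $f_j$ with coefficient vector of norm one. The reproducing property gives
$$\operatorname{Var}(f^TP^\perp z\mid\zeta)\ge c\,\Big\{\sum_i\zeta_i(P^\perp f)_if(x_i)\Big\}^2\Big/\|f\|^2_{\mathbb H}.$$
The sum has mean at least $cn\beta$. By Bernstein's inequality for its $m^2$ coefficients, it is at least $cn\beta/2$ for all such $f$, except with probability $Ce^{-cn\beta}$. Given such a $\zeta$, the vector $\hat\lambda(z)U(z)$ is Gaussian with covariance at least $cs^2I$, where $s=\sqrt n\beta$.

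All moments of $\hat\lambda(z)$ are bounded. Splitting according to whether $\hat\lambda(z)>\sqrt s$ gives, for $R,s\ge1$,
$$P(|U(z)|\le R)\le CR^ms^{-m/2}. \tag{12}$$
Take $m\ge4(a_0+1)$. By (11), (12) and the Cauchy–Schwarz inequality,
$$E_0\Big(\mathbf 1_{A_R}\int_{\sqrt n\beta>M_n}q_\eta\,d\pi\Big)\le C_R\,n^{-(d+1+a_0)/2}/M_n .$$
Comparison with (10) proves part 1.

*Part 2.* Let $\mathcal T\in\mathbb R^{d+2}$ have the coordinates
$$\frac1n\sum_if(x_i)\operatorname{sign}(r_i)\quad(f=g_1,\dots,g_d,h),\qquad\frac1n\sum_i\mathbf 1_{\{|r_i|\le1\}}-P_0(|r_1|\le1).$$
Put $\Delta=\min(1,\rho+|\theta|+|\lambda-1|)$, and suppose first that $\beta=0$.

The combination of the first coordinates corresponding to $f=u$ has mean $n^{-1}\sum_iu_i\{2\Phi(u_i/\lambda)-1\}$. By (4), $|E\mathcal T|\ge c\min(1,\|u\|_\infty/\lambda)$. The mean of the last coordinate has absolute value at least $c\min(1,|\lambda-1|)-C\|u\|_\infty/\lambda$. Together these give $|E\mathcal T|\ge c\Delta$.

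The second mixture component changes $E\mathcal T$ by at most $C\beta$, whatever $W$ is. So for a small $c_1>0$, Hoeffding's inequality given $W$ yields
$$Q_\eta(|\mathcal T|\le c_1\rho)\le Ce^{-cn\Delta^2}\qquad\text{whenever }\beta\le c_1\rho. \tag{13}$$
Since $\tau\to\infty$, the event $\{|\mathcal T|\le c_1\rho\}$ has $P_0$-probability tending to one. On it, the integral of $q_\eta$ over $\mathcal D\cap\{\sqrt n\beta\le M\}$ has expectation at most
$$Cn^{-(d+1+a_0)/2}e^{-c\tau^2}+e^{-cn}.$$
Comparison with (10) proves part 2. □

## C Proof of Theorem 3

### C.1 Prior (T)

Put $\phi=e^{-1/(n\gamma)}$. The matrix $K_\psi^{-1}$ differs in two diagonal entries from a tridiagonal Toeplitz matrix with eigenvalues
$$\frac k{1-\phi^2}\Big\{(1-\phi)^2+4\phi\sin^2\frac{\pi j}{2n+2}\Big\}.$$
By interlacing, $\kappa_j\sim2n/(k\gamma\pi^2j^2)$ for $j\asymp\sqrt n$. Also $\kappa_j\le Cn/j^2$ for all $j$. Dominated convergence gives, locally uniformly in $(\beta,\psi)$,
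$$\Omega(\beta^2K_\psi)\sim\frac\beta{2\pi}\sqrt{\frac{2n}{k\gamma}}\int_0^\infty\Big\{\log(1+s^{-2})-\frac1{1+s^2}\Big\}ds=\frac\beta4\sqrt{\frac{2n}{k\gamma}} .$$

Pass to a subsequence along which $n^{1/8}\rho$ converges in $[0,\infty]$. If the limit is 0 or $\infty$, then $\alpha_n$ tends to 1 or 0 respectively, and Theorem 1 applies. Otherwise, the limit of $F_n/\sqrt n$ is minimised exactly when $k=\gamma=1$, $V(t)=V_*$, and $\alpha$ is the limit of the minimiser of
$$\sqrt{2n}\,\beta+n\rho^4V_*(\alpha/\beta)^2 .$$
The stationarity equation of this function is (2). The same proof covers prior (U) restricted to any square $[c,1]^2$.

### C.2 Prior (U)

Restricting $\psi$ can only decrease $Z_n$, so (5) and (10) remain valid, with $L\asymp\sqrt n$. Comparing spectral densities gives
$$(\gamma/k)\,\mathcal K\preceq\mathcal K_\psi\preceq(k\gamma)^{-1}\mathcal K. \tag{14}$$
Put $\sigma^2=\lambda^2/k$. The sequence $\delta(x_i)$ is autoregressive with coefficient $\phi$ and innovation variance $\sigma^2(1-\phi^2)$. The eigenvalues of its correlation matrix lie between $(1-\phi)/(1+\phi)\ge1/(3n)$ and $(1+\phi)/(1-\phi)$.

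*Step 1: the range of $(\theta,\lambda)$.* The proof of Lemma 1(a), now with $\Sigma\preceq(2n/k)I$, confines $\lambda$ to $[\sqrt k/n,C]$. This range has prior mass $O(\log n)$.

Write $Y=G\theta+z$. For fixed $z$, the set $\{\theta:\|Y\|\le n\}$ has volume at most $n^d$. It contains a point with $|\theta|>n^5$ only if both of the following hold:

- $\|z_J\|\ge n^5$ for every $J$ with $|J|\ge(1-c)n$;
- $\|P^\perp z\|\le n$.

Given $\zeta$, the first event has probability at most $e^{-cn}$ if $\sigma\le n^4$ or $\sum\zeta_i\le cn$. In the remaining case, $P^\perp z$ has variance at least $n^6$ in every direction of a subspace of dimension at least $cn-d$. The second event then has probability at most $e^{-cn}$.

By (5), the posterior therefore concentrates on
$$\mathcal D'=\{|\theta|\le n^5,\ \sqrt k/n\le\lambda\le C\},\qquad\text{and}\quad\pi(\mathcal D')\le n^C .$$

*Step 2: small discrepancies.* Apply the proof of (12) to $\sqrt k(\xi+\zeta W)$, using the left side of (14). It shows that (12) holds with $s=\beta\sqrt{n\gamma}$. For $m>4b_1$, integration over $\gamma$ gives the bound $CR^m(\sqrt n\beta)^{-2b_1}$. Since $2b_1>a_0$, (10) and (11) prove part 1 of Theorem 2.

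The proof of part 2 does not involve $\psi$, and it works on $\mathcal D'$ when $\rho\to0$. For $\rho$ bounded below, part 2 will follow from the concentration at $\alpha_n$.

If $\tau^2=O(\log n)$, take $R=\log n$. The same bounds give
$$\Pi(\beta\ge\epsilon\mid Y)\le n^{a_0/2-b_1+o_P(1)}\to0 .$$

*Step 3: larger discrepancies.* Along subsequences, two cases remain.

- If $\tau^2\gg\log n$ and $n^{1/8}\rho\to0$, put $\underline\beta=\epsilon/2$.
- If $\liminf n^{1/8}\rho>0$, put $\underline\beta=c_1\rho$. The region $\{\beta\le\underline\beta\}$ is negligible by (13) and (5).

In both cases we need only consider $\beta\ge\underline\beta\ge cn^{-1/8}$. By (10) in the first case and (5) in the second,
$$\log n+(\log Z_n)_-=o_P(\underline\beta\tau^2/\omega)$$
whenever $\omega\le\log n$ tends to infinity slowly enough.

Put $\Gamma=\beta^2\sigma^2(1+\phi)/(1-\phi)$. We remove three regions of $\mathcal D'$. For each, we give an event $A$ with $P_0(A)\to1$ such that $\pi(\mathcal D')\sup Q_\eta(A)$ is negligible compared with $Z_n$.

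*Region 1: $\Gamma\le\omega$.* Take $A=\{h^TP^\perp Y\ge cn\rho\}$. Under $Q_\eta$ and given $\zeta$, this statistic is centred Gaussian with variance at most $C(n+\Gamma\beta^{-2}\sum\zeta_i)$. Also $\sum\zeta_i\le2n\beta$ except with probability $e^{-n\beta/3}$. Hence
$$Q_\eta(A)\le e^{-c\beta\tau^2/\omega}+e^{-n\beta/3}.$$

*Region 2: $\Gamma>\omega$ and $\beta^2\sigma^2/\gamma>\omega$.* Cut the sample into blocks of even length $b\sim\sqrt n\,\omega^{-1/4}$. With probability tending to one, the second half of a block contains at least $\beta b/4$ indices with $\zeta_i=1$. Condition on such allocations and on all the variables before the block. The block sum $b^{-1/2}\sum r_i$ is then Gaussian, with variance at least
$$\frac{\sigma^2(1-\phi^2)}b\sum_{j=1}^b\Big(\sum_{i=j}^b\zeta_i\phi^{i-j}\Big)^2\ge\frac\Gamma{16}(1-\phi^{b/2})^2\ge c\sqrt\omega .$$
The first inequality is Cauchy–Schwarz, and the second uses $\Gamma\ge2\beta^2\sigma^2n\gamma$.

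So, given the past, the block sum lies in $[-1,1]$ with probability $o(1)$. Under $P_0$ this probability exceeds $0.68$. Let $A$ be the event that at least half of the block sums lie in $[-1,1]$. Then $Q_\eta(A)\le\exp(-c\,\omega^{1/4}\sqrt n)$.

*Region 3: $\beta^2\sigma^2/\gamma\le\omega$ and $\lambda\le1/\omega$.* Here the noise variance and the innovation variance both tend to zero. With $z=Y-G\theta$, consider the events
$$E_j=\{\min(|z_{2j-1}|,\ |z_{2j}|,\ |z_{2j}-\phi z_{2j-1}|)\le0.1\}.$$
Under $Q_\eta$, the event $E_j$ occurs whenever the two noises and the innovation at $2j$ are below $0.03$ in absolute value. So more than half of the $E_j$ occur, except with probability $e^{-cn}$.

Under $P_0$ the $E_j$ are independent. Each has probability below $0.27$, even with $0.11$ in place of $0.1$. Let $A$ be the event that at most half of them occur, for all $|\theta|\le n^5$ and all $\phi\in[0,1]$. Hoeffding's inequality on a net of polynomial size gives $P_0(A)\to1$.

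*Step 4: the remaining region.* Outside the three regions, $\lambda>1/\omega$ and $\beta^2/(k\gamma)\le\omega^3$. Since $\omega$ may grow arbitrarily slowly, it suffices to treat the set
$$\{\beta\ge\underline\beta,\ \lambda\ge1/\log n,\ \beta^2\le Mk\gamma\}$$
for each fixed $M$. For any $\beta_0>0$, the part of this set with $\beta\ge\beta_0$ has $\psi$ in a square $[c,1]^2$, so it is covered by Section C.1.

For small $\beta_0$, the part with $\beta<\beta_0$ arises only when $\liminf n^{1/8}\rho>0$. There $k,\gamma\ge1/n$, so the proof of Lemma 1(c) applies. By (14) and Lemma 3(b),
$$\log\det(I+K_\psi)\le C\sqrt{Mn}/\beta,\qquad\inf_W\mathcal H\ge cn\rho^4/\beta^2\ge c\sqrt n/\beta^2 .$$
By Lemma 2, the cost exceeds any given multiple of $\sqrt n$ once $\beta_0$ is small. Comparison with (5) completes the proof. □
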